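# Library Size for Opponent Strategy Estimation in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that models its opponent with a library of strategies will often face an opponent that the library cannot represent. It may still respond correctly, since a best response does not require an accurate model. We ask how large the library must be for this to happen under Strategy Library Mixture Estimation (SLME), which fits a maximum-likelihood mixture by expectation-maximization (EM). We study games in which chance publicly selects one of $N$ contexts and a fixed imperfect-information game follows. For $M$ strategies sampled from a prior, we find the limiting law of SLME's model: the prior mean, plus a small signal from the opponent, plus Gaussian noise from the library. The signal overtakes the noise at $\log M\asymp N^{1/3}$. In matching pennies this gives the exact limiting regret, whereas responding to a single library member requires $\log M=\Omega(N)$. Stopping EM early recovers the signal as soon as $M/N\to\infty$, which is optimal. Between these thresholds, and even with unlimited data, EM first reaches a nearly optimal response and then converges to one that is no better than guessing. For designed libraries and matrix games we prove a dichotomy. Linearly many strategies suffice against every opponent if the opponent has a *neutral* action, such as walking away, and exponentially many are necessary otherwise.

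## 1 Introduction

Libraries make opponent modeling affordable in large games: the learner fits a few weights rather than a distribution at every information set. Bayesian best response (BBR), as implemented by Southey et al. [2], samples a library from a prior and maintains a posterior over its members. Nguyen, Seo, and Wang [1] propose SLME, which fits a mixture of the members instead. They prove that its regret vanishes when the opponent is *representable*, that is, observationally equivalent to a library mixture. Against unrepresentable opponents, their experiments find no improvement over a uniform model, and they name library construction as future work.

We study how many strategies SLME needs in order to respond well to opponents that it cannot represent. Representing all opponents takes exponentially many strategies. A correct response can be much cheaper, because a learner that is indifferent against an equilibrium strategy needs only the direction in which its opponent deviates from it. The question is whether maximizing the likelihood preserves that direction.

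We answer this for games with $N$ public contexts. Theorem 1 describes the converged model for a sampled library and locates a transition at $\log M\asymp N^{1/3}$. Theorem 2 shows that early EM iterates need only $M\gg N$. Both hold for any underlying game. Theorem 3 classifies the matrix games in which one small library serves all opponents. For matching pennies, the library sizes needed for a small constant regret are as follows.

| Model | Sampled library, random pure opponent | Designed library, every opponent |
|---|---|---|
| One library member | $e^{\Omega(N)}$ | $e^{\Theta(N)}$ |
| SLME at convergence | $e^{\Theta(N^{1/3})}$ | $e^{\Theta(N)}$ |
| SLME stopped early | $\Theta(N)$ | $\Theta(N)$ |

### 1.1 Related Work

**Library-based estimation.** The closest work is [1], whose regret guarantee for SLME assumes representability. Southey et al. [2] report that their posterior quickly concentrates on one sampled strategy, as Berk's theory of misspecified posteriors predicts [4]. Ganzfried [3] shows that sampled BBR can be inconsistent whether or not the opponent lies in the library's convex hull. These works do not relate library size to regret outside the hull. To our knowledge, ours are the first such thresholds for maximum-likelihood mixtures.

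**Mixtures and random polytopes.** Lindsay [5] describes the optimality conditions and support of maximum-likelihood mixtures. Polyanskiy and Wu [6] prove that their support is small in certain one-dimensional families. Li and Barron [7] bound prediction error relative to the best mixture. Dyer, Füredi, and McDiarmid [8] show that exponentially many random points are needed to fill a constant fraction of a cube. Our transition occurs far earlier, while the best mixture still predicts essentially no better than the prior mean.

**Early stopping.** Stopping EM early is a classical way to control noise in inverse problems [9], and tempering the likelihood can repair misspecified Bayesian inference [10]. The effect we prove is related, but it persists with noiseless data because the noise comes from the library.

**Techniques.** We use the exponential tilting argument of Bahadur and Ranga Rao [11], a restricted optimum verified in the manner of Wainwright's primal-dual witness [12], and Maurey's sampling argument [13].

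## 2 Problem Formulation

**Game formulation.** The *base game* is a finite two-player game with perfect recall in which the learner's final observation includes its utility. Data are collected by a fixed learner strategy that gives every action positive probability. Let $U$ be the set of possible observations.

We identify an opponent strategy with the distribution it induces on $U$, which identifies exactly the observationally equivalent strategies of [1]. These distributions form a polytope $Q$. The expected utility $u(x,q)$ of a pure learner strategy $x$ is linear in $q$, and we identify learner strategies with equal utilities on $Q$. Write $V(q):=\max_xu(x,q)$, and let $\mathrm{BR}(q)$ be a maximizer chosen by a fixed rule.

In a *matrix game*, the players move simultaneously and the opponent's action is then revealed. We may take $U$ to be the opponent's action set and $Q$ its simplex. In *matching pennies*, the learner earns $1$ for a match and $-1$ otherwise.

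In the full game, chance publicly draws a context $i\in\{1,\dots,N\}$ uniformly, and the base game is then played. The opponent's strategy is $q^*=(q_1^*,\dots,q_N^*)\in Q^N$. The regret of a model $q\in Q^N$ is

$$
R(q):=\frac1N\sum_i\big[V(q_i^*)-u(\mathrm{BR}(q_i),q_i^*)\big].
$$

**Observations and estimation objective.** If $n_{io}$ of $n$ plays have context $i$ and observation $o$, put $p_{io}:=Nn_{io}/n$. *Unlimited data* means $p=q^*$. Given a library $q^1,\dots,q^M\in Q^N$, SLME maximizes $\sum_{i,o}p_{io}\log q_{io}(\pi)$ over the mixtures $q(\pi):=\sum_m\pi_mq^m$. Its EM iteration starts from uniform weights and sets

$$
\pi_m^{(t+1)}=\pi_m^{(t)}\cdot\frac1N\sum_{i,o}p_{io}\frac{q^m_{io}}{q_{io}(\pi^{(t)})}. \tag{1}
$$

The iterates converge to a maximizer [1, Lemma 1]. We write $\widehat q$ for the model of a maximizer.

**Sampled libraries.** Fix a prior $\nu$ on $Q$ whose mean $\bar q$ has positive entries. A *sampled library* draws all the $q_i^m$ independently from $\nu$, and independently of the opponent and the data. Drawing a Dirichlet distribution at every information set, as in [2], is an example.

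The *deviation* of a model $q$ is the array $z$ with blocks $z_i:=q_i/\bar q-1$. Here division is entrywise, and $\odot$ will denote the entrywise product. Let $K$ be the covariance matrix of one block under $\nu$, and set

$$
\sigma^2:=\frac1N\sum_i(q_i^*)^\top Kq_i^*,\qquad \kappa:=\frac1N\sum_{i,o}q_{io}^*K_{oo}.
$$

Since $K\bar q=0$, the quantity $\sigma$ measures the opponent's distance from the prior mean. Jensen's inequality gives $\kappa\ge\sigma^2$.

In Theorems 1 and 2, $N\to\infty$ with the base game and prior fixed, and $\sigma$ stays bounded away from zero. We condition on the data and assume $\max_i\|p_i-q_i^*\|\to0$. This holds for unlimited data, and with high probability when $n\gg N\log N$. Unmarked norms are Euclidean or operator norms. Bounds on random quantities hold with probability tending to one.

## 3 Sampled Libraries at Convergence

**The fitted model.** Define

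$$
L:=\log\frac{M}{\sqrt N},\qquad \lambda:=\frac1\sigma\sqrt{\frac{2L}{N}},\qquad k:=\kappa\lambda N.
$$

Appendix A proves the following description of SLME's model.

**Theorem 1 (Limiting law).** *Suppose $L\to\infty$ and $L\le N^{2/5}$. With probability tending to one, the maximum-likelihood weights are unique and have at most $3k$ nonzero entries. The deviation $\widehat z$ of $\widehat q$ satisfies $\|\widehat z\|_\infty=o(1)$ and*

$$
\widehat z_i=\lambda Kq_i^*+\sqrt{2/k}\;Z_i+e_i,\qquad \frac1N\sum_i\|e_i\|^2=o(\lambda^2+1/k), \tag{2}
$$

*where $Z_i$ converges in distribution to $\mathcal N(0,K)$, uniformly in $i$.*

Intuitively, SLME keeps about $k$ members, those most aligned with the data. Each leans toward the opponent by an amount $\lambda$, and averaging them leaves noise of order $k^{-1/2}$. The ratio of the two coefficients in Eq. (2) is

$$
\rho:=\lambda\sqrt{k/2}=\Big(\frac{2\kappa^2}{\sigma^6}\cdot\frac{L^3}{N}\Big)^{1/4}.
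$$

Noise therefore dominates when $\log M\ll N^{1/3}$, and signal dominates when $\log M\gg N^{1/3}$. On both sides the model stays near the prior mean, so the opponent is far from representable.

**Identifying the opponent.** If the support of $\nu$ affinely spans $Q$, the signal $Kq_i^*$ determines $q_i^*$. Indeed, let $d$ be a difference of points of $Q$ with $Kd=0$. Then $\sum_od_o(q_o-\bar q_o)/\bar q_o=0$ on the support of $\nu$. The vectors $q-\bar q$ span all such differences, so $\sum_od_o^2/\bar q_o=0$ and $d=0$. Thus, in any base game, $\rho\to\infty$ lets us recover the opponent from $\widehat z/\lambda$ by a fixed affine map in each context, with vanishing average error.

**Regret.** The plain best response reacts to small deviations only where the learner is indifferent. We call the prior *balanced* if all learner strategies have equal utility against $\bar q$ and, for some $\eta>0$,

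$$
\bar q\odot Kq=\eta\,(q-\bar q)\qquad\text{for every }q\in Q. \tag{3}
$$

For example, take a matrix game with a fully mixed equilibrium in which the opponent plays $\bar q$. Every Dirichlet prior with mean $\bar q$ is balanced, because its covariance is proportional to $\operatorname{diag}(\bar q)-\bar q\bar q^\top$.

More generally, any indifference point $\bar q$ in the relative interior of $Q$ has a balanced prior. Take the uniform distribution on the points $\bar q\pm\varepsilon d_j$, where $\varepsilon$ is small and the $d_j$ are an orthonormal basis of $\operatorname{span}(Q-\bar q)$ for the inner product $\sum_od_od_o'/\bar q_o$.

For a balanced prior, let $r(q,z):=V(q)-u(x,q)$, where $x$ maximizes $u(\cdot,\bar q\odot z)$. This is the regret in one context of a model with deviation $z$.

**Corollary 1 (Limiting regret).** *Assume the hypotheses of Theorem 1. If the best response to $\bar q$ is unique, then with probability tending to one SLME plays it in every context. If the prior is balanced, then for $Z\sim\mathcal N(0,K)$,*

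$$
\mathbb E R(\widehat q)=\frac1N\sum_i\mathbb E\,r\big(q_i^*,\ \rho Kq_i^*+Z\big)+o(1).
$$

*This tends to zero if $\log M\gg N^{1/3}$. If $\log M\ll N^{1/3}$, it is within $o(1)$ of the regret of a fixed mixed strategy that ignores the data.*

**Application to matching pennies.** Call $\Pr(\text{heads})-\Pr(\text{tails})$ the *bias*, and suppose it has mean zero and variance $s^2>0$ under $\nu$. This prior is balanced. Against a pure opponent, $\sigma^2=\kappa=s^2$, a wrong response costs $2$, and guessing has regret $1$. With $\Phi$ the standard normal distribution function, Corollary 1 gives

$$
\mathbb ER(\widehat q)=2\,\Phi\Big(-\big(2s^2L^3/N\big)^{1/4}\Big)+o(1). \tag{4}
$$

## 4 Sampled Libraries with Early Stopping

The noise in Eq. (2) arises because the optimum discards almost all of the library. Early iterates still average over the whole library.

**Theorem 2 (Early stopping).** *Suppose $N/\sqrt M\ll t\ll\sqrt N$. After $t$ iterations of Eq. (1), the deviation satisfies*

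$$
z_i^{(t)}=\frac tN\,(Kq_i^*+e_i),\qquad\frac1N\sum_i\|e_i\|^2=o(1).
$$

*If the prior is balanced, then $R(q(\pi^{(t)}))=o(1)$.*

Appendix B gives the proof. A suitable $t$ exists whenever $M/N\to\infty$.

Consider matching pennies with a pure opponent, unlimited data, and $N\ll M\le e^{o(N^{1/3})}$. By Theorem 2 and Eq. (4), a single run of SLME passes through regret $o(1)$ and ends at expected regret $1-o(1)$. Its likelihood never decreases along the way.

**Lower bounds.** No choice of mixture weights improves on linear size, and selecting one member is exponentially worse. The latter case includes BBR with unlimited data whenever the best-fitting member is unique.

**Lemma 1 (Counting responses).** *In matching pennies, fix any library and draw a pure opponent uniformly. Every rule that best-responds to one member has expected regret at least $1-\sqrt{2\log M/N}$. If $M\le N$, every rule that best-responds to a library mixture has expected regret at least $1-\sqrt{(2M/N)\log(eN/M)}$.*

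*Proof.* The response $x\in\{\pm1\}^N$ has regret $1-\langle x,\xi\rangle/N$ against the opponent $\xi\in\{\pm1\}^N$. For any set $X$ of responses, Massart's lemma gives $\mathbb E\max_{x\in X}\langle x,\xi\rangle\le\sqrt{2N\log|X|}$ [14]. Single members yield at most $M$ responses. Responses to mixtures are sign patterns of $N$ linear forms in $M$ variables, and Sauer's lemma bounds their number by $(eN/M)^M$ [14]. ∎

## 5 Designed Libraries

We now ask for one library that works against every opponent. The base game is a matrix game and data are unlimited. So that SLME is always defined, each action in each context must have positive probability under some member.

Call an opponent action *neutral* if it has a best response in common with every $q\in Q$. An example is walking away from a negotiation, when the learner's payoff then does not depend on its own action.

**Theorem 3 (Dichotomy).** *Fix a matrix game.*

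1. *If the opponent has a neutral action, there is a library of $N(|U|-1)+1$ strategies for which every maximum-likelihood mixture has zero regret against every opponent.*
2. *Otherwise there is $\gamma>0$ with the following property for all large $N$. For every library with $M\le e^{\gamma N}$, some opponent gives every maximum-likelihood mixture regret at least $\gamma$.*

*Proof of part 1.* Let $c$ be the neutral action. Take the pure strategies that differ from $c$ in at most one context. Their mixtures are the models with $\sum_i(1-q_{ic})\le1$.

If $q_i^*=c$, a maximizer has $\widehat q_i=c$. Otherwise let $q_i'$ be $q_i^*$ conditioned on not playing $c$. A maximizer puts positive mass on the actions other than $c$, and by Gibbs' inequality it divides that mass according to $q_i'$. So $\widehat q_i$ and $q_i^*$ both lie on the segment from $c$ to $q_i'$.

If $\widehat q_i=q_i'$, finiteness of the likelihood forces $q_i^*=q_i'$. In the remaining case $\widehat q_i$ is interior to the segment. The endpoints share a best response, so $V$ is affine on the segment. Hence $V-u(\mathrm{BR}(\widehat q_i),\cdot)$ is affine and nonnegative there, and it vanishes at an interior point. It therefore vanishes at $q_i^*$. ∎

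Appendix C proves part 2.

**Application to matching pennies.** This game has no neutral action, so no subexponential library works at convergence. One EM iteration, however, needs only $2N$ members. For each context, include the two strategies with bias $\pm1$ there and bias zero elsewhere. If the opponent's biases are $\xi_i$, Eq. (1) gives these members weights $(1\pm\xi_i/N)/(2N)$. The fitted biases are $\xi_i/N^2$, so the regret is zero against every opponent.

## 6 Conclusion and Discussion

Against unrepresentable opponents, the library size that SLME needs depends on how long EM runs. For sampled libraries in matching pennies, mixing reduces the requirement from exponential in $N$ to exponential in $N^{1/3}$, and early stopping reduces it to linear. Optimizing the likelihood more accurately can thus make the response much worse.

Our results are asymptotic and concern games with many public contexts and a fixed data-collecting strategy. Theorem 1 covers $\log(M/\sqrt N)\le N^{2/5}$, which contains the transition, and it assumes that library members are sampled independently across contexts. Open directions include other random designs, online play, and extending Theorem 3 to base games in which the opponent's actions remain partly hidden.

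## A Supplemental Details for Section 3: Proofs of Theorem 1 and Corollary 1

Let $v^m$ be the deviation of member $m$, and let $v$ be a generic copy. Its blocks $v_i$ are independent, centered, and bounded. Up to a constant, the log likelihood is

$$
F(z):=\sum_{i,o}p_{io}\log(1+z_{io}).
$$

Let $D:=\operatorname{diag}(p)$. Deviations are bounded above, so for a constant $c_0>0$ and any deviations $z,z'$ with $F(z)$ finite,

$$
F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle-c_0\langle z'-z,D(z'-z)\rangle. \tag{5}
$$

We use throughout that $\lambda\asymp\sqrt{L/N}=O(N^{-0.3})$, $k\asymp\sqrt{NL}=O(N^{0.7})$, and $k=o(M)$. We will multiply $\lambda$, and with it $k=\kappa\lambda N$, by a factor $1+o(1)$. The error term of Eq. (2) absorbs this change.

### A.1 Scores

Let $\Lambda(\lambda):=\log\mathbb Ee^{\lambda\langle p,v\rangle}$, and let $\mathbb P_\lambda$ be the law with density $e^{\lambda\langle p,v\rangle-\Lambda(\lambda)}$. Under $\mathbb P_\lambda$ the blocks remain independent, with means $\mu_i=O(\lambda)$ and covariances $K+O(\lambda)$. In particular, $\|\mu\|^2=O(L)$ and $\Lambda''=N(\sigma^2+o(1))$ on $[0,2\lambda]$. Put

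$$
Y:=\lambda\langle p,v-\mu\rangle,\qquad H:=\lambda\Lambda'(\lambda)-\Lambda(\lambda),\qquad\tau^2:=\lambda^2\Lambda''(\lambda).
$$

Then $d\mathbb P/d\mathbb P_\lambda=e^{-H-Y}$, and $Y$ has mean zero and variance $\tau^2\asymp L$ under $\mathbb P_\lambda$. Write $Y_m$ for the score $Y$ of member $m$.

If $\lambda$ is multiplied by $f\in[1/2,2]$, then $H=(f^2+o(1))L$, whereas $\log(M/(\tau k))=L-O(\log L)$. By continuity we can choose $f=1+o(1)$ so that

$$
Me^{-H}=\sqrt{2\pi}\,\tau k. \tag{6}
$$

By the Berry–Esseen theorem, the distribution function of $Y$ under $\mathbb P_\lambda$ is within $O(N^{-1/2})$ of that of $\mathcal N(0,\tau^2)$. The function $x\mapsto e^{-x}\mathbf 1\{x>y\}$ has total variation $2e^{-y}$, so

$$
e^H\,\mathbb P(Y>y)=\frac1{\sqrt{2\pi}\,\tau}\int_y^\infty e^{-x-x^2/(2\tau^2)}\,dx+O(e^{-y}N^{-1/2}).
$$

Since $\tau\to\infty$ and $\tau=o(\sqrt N)$,

$$
M\,\mathbb P(Y>y)=(1+o(1))\,ke^{-y} \tag{7}
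$$

uniformly for bounded $y$, and the left side is at most $2ke^{-y}$ for all $y$. Integration gives $M\,\mathbb EY_+^j=(j!+o(1))k$ for $j=1,2,4$, where $Y_+:=\max(Y,0)$.

Let $T:=\{m:Y_m>-1\}$, $Y_T:=(Y_m)_{m\in T}$, and $S:=\sum_m(Y_m)_+$. Chebyshev's inequality yields

$$
|T|=(e+o(1))k,\qquad S=(1+o(1))k,\qquad\|Y_T\|=O(\sqrt k). \tag{8}
$$

### A.2 Candidate Weights

Set $\widetilde\pi_m:=(Y_m)_+/S$ and $\widetilde z:=\sum_m\widetilde\pi_mv^m$. By Eq. (8), $\|\widetilde\pi\|=O(k^{-1/2})$. We first prove Eq. (2) for $\widetilde z$.

Fix $i$ and write $Y=Y'+\lambda\langle p_i,v_i\rangle$, where $Y'$ is independent of $v_i$. Since $|Y-Y'|=O(\lambda)$, Eq. (7) and the moment estimates also hold for $Y'$, uniformly in $i$. Now

$$
Y_+-Y_+'=\int_0^{\lambda\langle p_i,v_i\rangle}\mathbf 1\{Y'>-x\}\,dx,\qquad\mathbb E[Y_+'v_i]=0,
$$

and $|Y_+^2-(Y_+')^2|=O(\lambda)(Y_++Y_+')$. Therefore

$$
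M\,\mathbb E[Y_+v_i]=k\lambda\,(Kq_i^*+o(1)),\qquad M\,\mathbb E[Y_+^2v_iv_i^\top]=2k\,(K+o(1)).
$$

Define

$$
Z_i:=(2k)^{-1/2}\sum_m\big((Y_m)_+v_i^m-\mathbb E[Y_+v_i]\big).
$$

Its covariance tends to $K$, and the fourth moments of its independent summands total $O(1/k)$. Lyapunov's theorem gives convergence to $\mathcal N(0,K)$ uniformly in $i$, and also $\mathbb E\|Z_i\|^4=O(1)$. By construction,

$$
\widetilde z_i=\frac kS\Big(\lambda(Kq_i^*+o(1))+\sqrt{2/k}\,Z_i\Big),
$$

which has the form of Eq. (2). Since $N\lambda^4+N/k^2=O(L^2/N+1/L)\to0$, Markov's inequality also gives

$$
\sum_{i,o}\widetilde z_{io}^{\,4}=o(1). \tag{9}
$$

### A.3 Near-Orthogonality

Let $W$ be the matrix with columns $v^m-\mu$ for $m\in T$. We claim that

$$
\|W^\top DW-\kappa N\,\mathrm{Id}\|=o(N),\qquad\|W\|=O(\sqrt N),\qquad\|W^\top D\mu\|=o(N/\sqrt k). \tag{10}
$$

Condition on $T$, with $|T|\le3k$. Its members are independent with law $\mathbb P(\cdot\mid Y>-1)$. By Eqs. (6) and (7), this law has density $O(\tau)$ with respect to $\mathbb P_\lambda$. Their joint law thus has density at most $e^{O(k\log N)}$ with respect to independent draws from $\mathbb P_\lambda$.

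Under independent draws from $\mathbb P_\lambda$, fix a unit vector $x$. The blocks $(Wx)_i$ are independent, centered, and uniformly sub-Gaussian, with covariances $K+O(\lambda)$. So $\langle Wx,DWx\rangle$ has mean $N(\kappa+o(1))$, and $\|Wx\|^2$ has mean $O(N)$. By Bernstein's inequality, both are within $N^{0.9}$ of their means except with probability $e^{-\Omega(N^{0.8})}$. By Hoeffding's inequality, $|\langle Wx,D\mu\rangle|\le\sqrt{Lk}\log N$ except with probability $e^{-\Omega(k\log^2N)}$.

A $1/4$-net of the unit sphere with at most $9^{|T|}$ points controls these quadratic and linear forms within a factor of two [15, Chapter 4]. The failure probabilities remain $o(1)$ after multiplication by the size of the net and by the density bound. Finally, $\sqrt{Lk}\log N=o(N/\sqrt k)$ because $k\sqrt L=O(N^{0.9})$. This proves Eq. (10).

### A.4 The Optimum over $T$

Suppose that weights $\pi$ on $T$ and their deviation $z=\mu+W\pi$ satisfy

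$$
\|\pi\|=O(k^{-1/2}),\qquad\|z\|_\infty=o(1),\qquad\|z\odot z\|=o(\sqrt{N/k}). \tag{11}
$$

We have $\nabla F(z)=p-Dz+D\,(z\odot z)/(1+z)$ and $\lambda W^\top p=Y_T$. With Eq. (10) and $\lambda\kappa N=k$, this gives

$$
\big\|\lambda W^\top\nabla F(z)-(Y_T-k\pi)\big\|=o(\sqrt k). \tag{12}
$$

By Eq. (9), the candidate $\widetilde\pi$ satisfies Eq. (11).

Let $\pi^\circ$ maximize the likelihood among weights on $T$, and let $z^\circ$ be its deviation. It is unique by Eqs. (5) and (10). Put $\delta:=\pi^\circ-\widetilde\pi$. The vector $Y_T-S\widetilde\pi$ is nonpositive and vanishes on the support of $\widetilde\pi$, so $\langle Y_T-S\widetilde\pi,\delta\rangle\le0$. Also $|S-k|\,\|\widetilde\pi\|=o(\sqrt k)$. Hence Eqs. (5), (10), and (12) imply

$$
0\le\lambda\big(F(z^\circ)-F(\widetilde z)\big)\le o(\sqrt k)\,\|\delta\|-(c_0-o(1))\,k\|\delta\|^2.
$$

Thus $\|\delta\|=o(k^{-1/2})$, and

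$$
\|z^\circ-\widetilde z\|=o(\sqrt{N/k}),\qquad\|z^\circ-\widetilde z\|_\infty=O(\sqrt{|T|}\,\|\delta\|)=o(1). \tag{13}
$$

It follows that $z^\circ$ satisfies Eq. (2) and, with Eq. (9), that $\pi^\circ$ satisfies Eq. (11). Applying Eq. (12) at $\pi^\circ$ gives

$$
\theta:=\lambda\langle\nabla F(z^\circ),z^\circ-\mu\rangle=\langle Y_T-S\widetilde\pi,\widetilde\pi\rangle+o(1)=o(1).
$$

### A.5 Excluding the Remaining Members

Write $\nabla F(z^\circ)=p-h$. Then $\|h\|^2=O(\|z^\circ\|^2)=O(L+N/k)$, so $\lambda^2\|h\|^2=O(N^{-0.2})$. Condition on $T$ and on its members, which determine $h$ and $\theta$. For $m\notin T$,

$$
\lambda\langle\nabla F(z^\circ),v^m-z^\circ\rangle=Y_m+X_m-\theta,\qquad X_m:=-\lambda\langle h,v^m-\mu\rangle.
$$

Since $\theta=o(1)$, this is negative unless $Y_m+X_m\ge-1/2$.

For a generic member, let $E$ be the event $\{Y\le-1,\ Y+X\ge-1/2\}$. On $E$ we have $X\ge1/2$ and $-Y\le X+1/2$. So $e^{-Y}\mathbf 1_E\le e^{1+\omega(X-1/2)}$ for every $\omega\ge1$. Under $\mathbb P_\lambda$, the variable $X$ is a sum of independent centered terms of size $O(\lambda\|h_i\|)$. Hoeffding's lemma with $\omega=\log^2N$ gives

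$$
M\,\mathbb P(E)\le Me^{-H}\exp\big(1-\omega/2+O(\omega^2N^{-0.2})\big)=o(1),
$$

because $Me^{-H}=O(N)$ by Eq. (6). Members outside $T$ have law $\mathbb P(\cdot\mid Y\le-1)$, and $\mathbb P(Y\le-1)\to1$. By a union bound, with probability tending to one, none of them lies in $E$.

Thus $\langle\nabla F(z^\circ),v^m-z^\circ\rangle$ is negative outside $T$. It is nonpositive on $T$ by the optimality of $\pi^\circ$. By concavity, every maximizer over the full library is supported on $T$ and so equals $\pi^\circ$. Together with Eqs. (8), (9), and (13), this proves Theorem 1. ∎

### A.6 Proof of Corollary 1

The first assertion follows from $\|\widehat z\|_\infty=o(1)$.

For the second, draw a context $I$ uniformly, so that $\mathbb ER(\widehat q)=\mathbb E\,r(q_I^*,\widehat z_I)$. It suffices to consider subsequences along which the law of $q_I^*$ converges and $\rho/(1+\rho)$ tends to some $a\in[0,1]$. By Theorem 1,

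$$
\Big(q_I^*,\ \frac{\sqrt{k/2}}{1+\rho}\,\widehat z_I\Big)\ \Longrightarrow\ \big(q,\ aKq+(1-a)Z\big),
$$

where $q$ has the limiting law and is independent of $Z$. The pair $\big(q_I^*,(\rho Kq_I^*+Z)/(1+\rho)\big)$ has the same limit.

The function $r$ is bounded and invariant under positive scaling of its second argument. It remains to check that $r$ is almost surely continuous at the limit.

- If $a<1$, Eq. (3) shows that $\bar q\odot Z$ is a nondegenerate Gaussian on $\operatorname{span}(Q-\bar q)$. Distinct learner strategies agree at $\bar q$ and so differ on this space. Ties therefore have probability zero.
- If $a=1$, Eq. (3) shows that every maximizer at $z=Kq$ is a best response to $q$. So $r$ is continuous and zero there.

The two expectations therefore have the same limit. The case $a=1$ gives vanishing regret. The case $a=0$ gives the regret of responding to $Z$ alone, which does not depend on the data. ∎

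## B Supplemental Details for Section 4: Proof of Theorem 2

Put $\varepsilon:=t/\sqrt N$, so that $\varepsilon\to0$ and $\sqrt{N/M}=o(\varepsilon)$. Let $A$ have columns $v^1,\dots,v^M$. For each $o$, the entries $v_{io}^m$ are independent, centered, and bounded. Hence $\|A\|=O(\sqrt M+\sqrt N)=O(\sqrt M)$ [15, Theorem 4.4.5].

Let $b_m:=\langle p,v^m\rangle/\sqrt N$, and write $Kp$ for the array with blocks $Kp_i$. The $b_m$ are uniformly sub-Gaussian, $\mathbb E[b_mv^m]=Kp/\sqrt N$, and $\|v^m\|^2=O(N)$. Second-moment bounds give

$$
\Big\|\frac1M\sum_mv^m\Big\|=o(\varepsilon),\qquad
\Big\|\frac1M\sum_mb_mv^m-\frac{Kp}{\sqrt N}\Big\|=o(1),\qquad
\frac1M\sum_me^{4|b_m|}=O(1). \tag{14}
$$

The rest of the argument is deterministic.

We show by induction that $\|z^{(j)}\|\le\sqrt\varepsilon$ for $j\le t$. This holds for $j=0$ by Eq. (14). Suppose it holds for all $l<j$. Iteration $l$ multiplies $\pi_m$ by $1+x_{ml}$, where, by the Cauchy–Schwarz inequality,

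$$
x_{ml}=\frac1N\Big\langle\frac p{1+z^{(l)}},\ v^m-z^{(l)}\Big\rangle=\frac{b_m}{\sqrt N}+O\big(\sqrt{\varepsilon/N}\big).
$$

For large $N$ we have $B_m:=\sum_{l<j}|x_{ml}|\le\varepsilon(|b_m|+1)$. Since $\big|\prod_l(1+x_{ml})-1-\sum_lx_{ml}\big|\le B_m^2e^{B_m}$,

$$
M\pi_m^{(j)}=1+\frac{jb_m}{\sqrt N}+O\big(\varepsilon^{3/2}e^{2|b_m|}\big).
$$

By Eq. (14), the vector of error terms has norm $O(\varepsilon^{3/2}\sqrt M)$. Multiplying by $A/M$ and using Eq. (14) again gives

$$
\Big\|z^{(j)}-\frac jNKp\Big\|=o(\varepsilon),
$$

uniformly in $j$. Since $\|(j/N)Kp\|=O(\varepsilon)$, the induction closes. Taking $j=t$ proves the first assertion.

For a balanced prior, Eq. (3) shows that the response in context $i$ maximizes $u(\cdot,\ q_i^*+\bar q\odot e_i/\eta)$. Its regret is $O(\|e_i\|)$, whose average over contexts tends to zero. ∎

## C Supplemental Details for Section 5: Proof of Theorem 3, Part 2

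Implicit constants depend only on the base game. Fix $\varepsilon\in(0,1)$, to be chosen later, and suppose $\log M\le\varepsilon^2N$ and $N\ge\varepsilon^{-2}$. Write $d(q,q'):=\|q-q'\|_1/N$. Since data are unlimited, $p$ denotes both the opponent and the data.

### C.1 Two Measures of Regret

For $q,c\in Q$, let

$$
J(q,c):=V(q)+V(c)-2V\big((q+c)/2\big)\ge0.
$$

This function is Lipschitz, and it vanishes exactly when $q$ and $c$ share a best response. Evaluating $\mathrm{BR}(c)$ at the midpoint gives

$$
V(q)-u(\mathrm{BR}(c),q)\ge J(q,c). \tag{15}
$$

For $g\in\{\pm1/4\}^U$, let $c^g:=c\odot(1+g-\langle g,c\rangle)$. This is a distribution with the same support as $c$, and its mean over uniform $g$ is $c$. With $q$ uniform on the simplex, define the continuous nonnegative functions

$$
\alpha(c):=\mathbb E_qJ(q,c),\qquad\beta(c):=\mathbb E_gV(c^g)-V(c).
$$

We claim that they have no common zero. Suppose both vanish at $c$, and let $o$ be an action in its support.

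Since $\beta(c)=0$, every best response to $c$ is a best response to every $c^g$. The vectors $c^g-c$ span the zero-sum vectors on the support of $c$. All best responses to $c$ therefore have the same utility against $o$.

Since $\alpha(c)=0$, every $q\in Q$ shares a best response with $c$. This applies in particular to $o$, so all best responses to $c$ are best responses to $o$. Then every $q$ shares a best response with $o$, contradicting the absence of a neutral action.

By compactness, $\alpha+\beta\ge2\gamma_0$ on $Q$ for some $\gamma_0>0$. Hence either some member $q$ has $\frac1N\sum_i\alpha(q_i)\ge\gamma_0$, or every member $q^m$ has $\frac1N\sum_i\beta(q_i^m)\ge\gamma_0$.

### C.2 Some Member Has Large $\alpha$

Let $q$ be that member. We first show that opponents near $q$ have fits near $q$. For any opponent $p$, optimality of $\widehat q$ gives $\sum_{i,o}p_{io}q_{io}/\widehat q_{io}\le N$. Entries with $\widehat q_{io}=0$ have $p_{io}=0$ and are omitted. Thus

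$$
\sum_{i,o}\frac{(\sqrt{p_{io}q_{io}}-\widehat q_{io})^2}{\widehat q_{io}}\le2N-2\sum_{i,o}\sqrt{p_{io}q_{io}}\le\|p-q\|_1.
$$

Since $\sqrt{p_{io}q_{io}}$ lies between $p_{io}$ and $q_{io}$, the Cauchy–Schwarz inequality yields

$$
d(\widehat q,q)\le d(p,q)+\sqrt{d(p,q)}. \tag{16}
$$

Let $\mathcal C$ consist of the averages of $\lceil1/\varepsilon\rceil$ members, with repetition allowed. Then $\log|\mathcal C|\le2\varepsilon N$. Sampling members according to their weights shows that every mixture is within distance $O(\sqrt\varepsilon)$ of $\mathcal C$.

Fix $\delta\in(0,1)$. Independently in each context, draw $p_i$ uniformly from the simplex with probability $\delta$, and otherwise set $p_i=q_i$. For fixed $c\in\mathcal C$, the variables $J(p_i,c_i)$ are independent and bounded, with means at least $\delta\alpha(c_i)$. By Hoeffding's inequality and a union bound, with probability at least $2/3$,

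$$
\frac1N\sum_iJ(p_i,c_i)\ge\frac\delta N\sum_i\alpha(c_i)-O(\sqrt\varepsilon)\qquad\text{for all }c\in\mathcal C.
$$

Because $J$ and $\alpha$ are Lipschitz, this extends to all library mixtures. By Markov's inequality, $d(p,q)\le6\delta$ with probability at least $2/3$. Fix an opponent $p$ with both properties. Eqs. (15) and (16) show that each of its maximizers satisfies

$$
R(\widehat q)\ge\delta\big(\gamma_0-O(\sqrt\delta)\big)-O(\sqrt\varepsilon). \tag{17}
$$

### C.3 Every Member Has Large $\beta$

Draw $g=(g_1,\dots,g_N)$ uniformly. For fixed $m$, the regrets of $\mathrm{BR}(q_i^m)$ against $(q_i^m)^{g_i}$ are independent and bounded, with means $\beta(q_i^m)$. By Hoeffding's inequality and a union bound, some $g$ makes their average at least $\gamma_0-O(\varepsilon)$ for every $m$.

Fix this $g$, let $q$ be a member maximizing $\langle g,q\rangle$, and take the opponent $p_i:=(q_i)^{g_i}$. For every mixture $q'$,

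$$
\sum_{i,o:\,p_{io}>0}p_{io}\frac{q'_{io}}{q_{io}}\le\sum_{i,o}q'_{io}\big(1+g_{io}-\langle g_i,q_i\rangle\big)=N+\langle g,q'-q\rangle\le N.
$$

Since $\log x\le x-1$, the likelihood of $q'$ is at most that of $q$. Equality forces $q'=q$ on the support of $q$, and hence everywhere. Thus $\widehat q=q$, and

$$
R(\widehat q)\ge\gamma_0-O(\varepsilon). \tag{18}
$$

Choose $\delta$ and then $\varepsilon$ small enough that the right sides of Eqs. (17) and (18) are at least $\delta\gamma_0/2$. Part 2 follows with $\gamma:=\min\{\varepsilon^2,\delta\gamma_0/2\}$. ∎
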